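\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\theoremstyle{plain}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{crllr}[thrm]{Corollary}
\newtheorem{prpstn}[thrm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfntn}[thrm]{Definition}
\newtheorem{xmpl}[thrm]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Eb}{\mathbf{E}}
\newcommand{\Fb}{\mathbf{F}}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\Tan}{\operatorname{Tan}}
\newcommand{\Bary}{\operatorname{Bar}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dd}{\,\mathrm{d}}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}
\title{Existence and Approximation of Splines in Wasserstein Spaces\\ under Density Bounds}
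\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Energy splines interpolate probability measures by minimizing the integrated squared covariant acceleration in Wasserstein space. This energy is not convex, and in dimension at least two it is not lower semi-continuous. It is shown that lower semi-continuity is restored when the densities with respect to a log-concave reference measure are kept between two arbitrary positive constants. No control on derivatives is imposed. In this class, energy splines exist in every dimension and for arbitrary key frames. The two barycentric time discretizations of Justiniano, Rumpf and Erbar $\Gamma$-converge to the spline energy itself, without relaxation, and discrete splines converge along subsequences together with their velocities and accelerations. Both discretizations are consistent on every continuous curve in the class. This gives a metric characterization of the curves with square integrable acceleration, and a second order expansion of Brenier maps along them. Examples show that convergence can fail if either density bound is removed.
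\end{abstract}

\section{Introduction}
This paper is concerned with the existence of Riemannian splines in the Wasserstein space over $\R^d$, and with the convergence of a variational time discretization to them.

A Euclidean cubic spline minimizes $\int_0^1|\ddot x|^2\dd t$ among all curves through given points. Noakes, Heinzinger and Paden \cite{NHP} carried this definition over to Riemannian manifolds. For a curve of probability measures $\mu=(\mu_t)_t$ with tangent velocity field $v$, the second order calculus of Gigli \cite{Gi12} leads to the energy
\begin{equation}\label{eq:F}
\Fc(\mu)=\int_0^1\int|a_t|^2\dd\mu_t\dd t,\qquad a=\partial_tv+\tfrac12\nabla|v|^2 .
\end{equation}
Its minimizers through given key frames are called energy splines, or E-splines. They were proposed by Benamou, Gallou\"et and Vialard \cite{BGV} and by Chen, Conforti and Georgiou \cite{CCG}. Both papers treat \eqref{eq:F} formally and then pass to a linear problem on path space, whose solutions are called P-splines. Chewi et al.\ \cite{Ch} showed that the two models differ, and introduced transport splines as a third one. The difficulty with \eqref{eq:F} is that it bounds the derivative of $v$ only along particle paths. It offers no evident compactness with which to pass to the limit in $|v|^2$.

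Justiniano, Rumpf and Erbar \cite{JRE} returned to E-splines and proposed the discrete energy
\begin{equation}\label{eq:FK}
\Fb^K(\mu_0,\dots,\mu_K)=4K^3\sum_{k=1}^{K-1}\W^2\big(\mu_k,\Bary(\mu_{k-1},\mu_{k+1})\big),
\end{equation}
where $\W$ is the Wasserstein-2 distance and $\Bary$ is the geodesic midpoint. They also introduced a variant $\Fb^K_G$ based on generalized barycenters. They proved that $\Fb^K_G$ is consistent on smooth Gaussian curves, and sketched the same for $\Fb^K$ when $d=2$. They proved Mosco convergence on Gaussians with diagonal covariance, which form a flat, finite dimensional space. In \cite[Remark 4.5]{JRE} they expect that, for all sufficiently regular curves, $\Fb^K_G$ is consistent and $a_t$ is the second derivative of the optimal maps. They single out the consistency of $\Fb^K$ as a harder problem.

The scheme \eqref{eq:FK} goes back to Heeren, Rumpf and Wirth \cite{HRW}, whose existence and convergence theory is set on smooth Hilbert manifolds and does not cover Wasserstein space. More recently, Banerjee, Lee and Moosm\"uller \cite{BLM} approximated $a$ along a given smooth curve by finite dimensional projections. Caja-Lopez, Delgadino and Kitagawa \cite{CDK} computed the second variation of $\W^2$ by differentiating Brenier potentials of non-degenerate densities. Brigati, Maas and Quattrocchi \cite{BMQ} characterized solutions of Vlasov's equation through a second order discrepancy between measures on phase space, where the velocities are part of the data. To our knowledge, none of these works gives the existence of E-splines, or the convergence of \eqref{eq:FK} to them, on an infinite dimensional class of measures when $d\ge2$.

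We prove both under one assumption, which excludes vacuum and concentration. Fix a log-concave probability measure $\gamma$, for example a Gaussian or the Lebesgue measure on an image domain $(0,1)^d$. Fix any constants $0<\lambda<1<\Lambda<\infty$, and let $\Kc$ be the set of probability measures with $\lambda\gamma\le\mu\le\Lambda\gamma$. Our results are the following.
\begin{itemize}
\item \emph{Existence} (Theorem \ref{thm:main}). For arbitrary key frames in $\Kc$, the energy $\Fc$ attains a finite minimum among the interpolating curves in $\Kc$. No regularizing term is needed.
\item \emph{Convergence} (Theorem \ref{thm:main}). On $\Kc$, both $\Fb^K$ and $\Fb^K_G$ $\Gamma$-converge to $\Fc$. Discrete minimizers converge along subsequences to minimizers of $\Fc$, with strong convergence of velocities and accelerations.
\item \emph{Consistency} (Theorem \ref{thm:cons}, Corollary \ref{cor:metric}). For every continuous curve in $\Kc$, both discrete energies of its samples converge to $\Fc(\mu)\in[0,\infty]$. If $\Fc(\mu)<\infty$, then for almost every $t$ the optimal maps satisfy
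\begin{equation}\label{eq:taylor}
T_{\mu_t}^{\mu_{t+h}}=\Id+hv_t+\tfrac12h^2a_t+o(h^2)\quad\text{in }L^2(\mu_t)\text{ as }h\to0 .
\end{equation}
\end{itemize}
The last item is a second order counterpart of the description of absolutely continuous curves by Ambrosio, Gigli and Savar\'e \cite[Theorem 8.3.1, Proposition 8.4.6]{AGS}. We also obtain consistency of both energies and \eqref{eq:taylor} without density bounds when the velocity is Lipschitz (Corollary \ref{cor:regular}). This answers the questions in \cite[Remark 4.5]{JRE}. Throughout we use natural boundary conditions. The minimizers are those of the problem constrained to $\Kc$, and we do not claim that they are unique or that the constraint is inactive.

The proofs rest on two estimates for a curve on a short time interval. By convex duality, the amount by which its path energy exceeds that of the geodesic is bounded by the acceleration times the distance to that geodesic. By the non-negative curvature of Wasserstein space, the square of this distance is controlled by the excess energy on an interval twice as long. Iterating across scales shows that the excess is cubic in the length of the interval. This supplies the missing compactness of the velocities.

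The first estimate uses the dual formulation of Benamou and Brenier \cite{BB}, in the spirit of regularity by duality \cite{San}, and an inequality from \cite{Lo,MRS}. The second is a quantitative form of the non-crossing of optimal trajectories \cite[Chapter 8]{Vi}. It is related to the stability estimate in \cite{Gi11} and to the variance inequality for extendable geodesics in \cite{ALP}.

\paragraph{Organization.}
Section \ref{sec:back} collects the required facts from optimal transport. Section \ref{sec:splines} defines the continuous and discrete energies. Section \ref{sec:est} proves the estimate across scales, and Section \ref{sec:cons} derives consistency from it. Section \ref{sec:conv} proves convergence and existence, and treats a discretization in space. Section \ref{sec:ex} contains the counterexamples.

\section{Background}\label{sec:back}
\subsection{Optimal transport and curves of measures}
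We refer to \cite{AGS} for the following facts. For an absolutely continuous $\mu\in\mathcal P_2(\R^d)$ and any $\nu\in\mathcal P_2(\R^d)$, the optimal coupling is unique and is induced by a map $T_\mu^\nu$, the gradient of a convex function. We write $\|\cdot\|_\mu$ and $\langle\cdot,\cdot\rangle_\mu$ for the norm and product of $L^2(\mu)$. The tangent space $\Tan_\mu$ is the closure of $\{\nabla\chi:\chi\in C_c^\infty(\R^d)\}$ in $L^2(\mu;\R^d)$.

A \emph{curve} is a $\W$-continuous map on $[0,1]$. Its path energy $\Ec(\mu)$ is the supremum of $\sum_i\W^2(\mu_{s_{i-1}},\mu_{s_i})/(s_i-s_{i-1})$ over all partitions, and is therefore lower semi-continuous under uniform convergence. If it is finite, there is a unique field $v$ with $v_t\in\Tan_{\mu_t}$ such that
\[
\partial_t\mu+\nabla\cdot(v\mu)=0,\qquad \Ec(\mu)=\int_0^1\|v_t\|^2_{\mu_t}\dd t .
\]

Let $\LL=L^2(\mathbb P;\R^d)$ denote the square integrable random vectors on a probability space, with norm $\|\cdot\|$ and product $\langle\cdot,\cdot\rangle$. By the superposition principle \cite[Theorem 8.2.1]{AGS}, every curve with finite path energy has a \emph{lift}. This is a process $X\in H^1(0,1;\LL)$ such that $X_t$ has law $\mu_t$ for all $t$ and $\dot X_t=v_t(X_t)$ for almost all $t$. For $P,R\in\LL$ we measure the failure of optimality by
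\[
\gap(P,R)=\|P-R\|^2-\W^2(\operatorname{law}P,\operatorname{law}R)\ge0 .
\]
If $P$ and $P+U$ have the same law, then Taylor's formula gives, for $\chi\in C_c^\infty(\R^d)$,
\begin{equation}\label{eq:samelaw}
-2\langle P,U\rangle=\|U\|^2,\qquad |\langle\nabla\chi(P),U\rangle|\le\tfrac12\|\nabla^2\chi\|_\infty\|U\|^2 .
\end{equation}

\subsection{Measures with bounded densities}
Let $\gamma=e^{-V}\dd x$ be a probability measure with $V:\R^d\to(-\infty,\infty]$ convex, and let $\Omega$ be the interior of $\{V<\infty\}$. Then $V$ is bounded below, and it is continuous on $\Omega$. Put
\[
\Kc=\{\mu\in\mathcal P_2(\R^d):\lambda\gamma\le\mu\le\Lambda\gamma\},\qquad
\Kc^+=\{\mu\in\mathcal P_2(\R^d):\mu\le\Lambda\gamma\},\qquad \kappa=\sqrt{\Lambda/\lambda}.
\]
Both sets are $\W$-compact, because $\gamma$ has a finite second moment. Let $D$ be the diameter of $\Kc^+$. Let $H^1(\gamma)$ be the space of all $u\in H^1_{\rm loc}(\Omega)$ with $\nabla u\in L^2(\gamma)$. Log-concave measures satisfy a Poincar\'e inequality \cite{Bo}. Hence such functions belong to $L^2(\gamma)$, and $\Tan:=\nabla H^1(\gamma)$ is closed in $L^2(\gamma;\R^d)$. The next lemma is known; part (3) is the inequality from \cite{Lo,MRS}.

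\begin{lmm}\label{lem:facts}
\begin{enumerate}
\item[(1)] $C_c^\infty(\R^d)$ is dense in $H^1(\gamma)$. In particular, $\Tan_\mu=\Tan$ for all $\mu\in\Kc$.
\item[(2)] If two probability measures satisfy $\mu,\nu\le L\gamma$, then so does every measure on the geodesic between them.
\item[(3)] In this case $\big|\int u\dd(\nu-\mu)\big|\le\sqrt L\,\|\nabla u\|_\gamma\,\W(\mu,\nu)$ for all $u\in H^1(\gamma)$.
\end{enumerate}
\end{lmm}
\begin{proof}
(1) We may assume that $0\in\Omega$ and, after a cut-off, that $u$ has bounded support. For $\frac12<r<1$, convexity gives $V(rx)\le V(x)+V(0)-\inf V$. The dilations $f\mapsto f(r\,\cdot)$ are therefore uniformly bounded on $L^2(\gamma)$, and $u(r\,\cdot)\to u$ in $H^1(\gamma)$ as $r\to1$. The function $u(r\,\cdot)$ is locally $H^1$ in a neighbourhood of $\overline\Omega$, so it can be mollified.

(2) For $q>1$, the functional $\int(\mathrm d\mu/\mathrm d\gamma)^q\dd\gamma$ is geodesically convex \cite[Theorem 9.4.12]{AGS}. Take $q$-th roots and let $q\to\infty$.

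(3) Let $Y_s$ interpolate an optimal coupling linearly. For smooth $u$ we have $\int u\dd(\nu-\mu)=\int_0^1\langle\nabla u(Y_s),\dot Y_s\rangle\dd s$. Now use (2), and then (1).
\end{proof}

\section{Splines with Bounded Densities}\label{sec:splines}
\subsection{The spline energy}
We read \eqref{eq:F} in the sense of distributions, so that no smoothness is presupposed.

\begin{dfntn}[Spline energy]
Let $\mu$ be a curve in $\Kc$ with $\Ec(\mu)<\infty$. Then $v\in L^2(\mathrm dt\otimes\gamma)$, and $a=\partial_tv+\frac12\nabla|v|^2$ is a distribution on $(0,1)\times\Omega$. If $a\in L^2(\mathrm dt\otimes\gamma)$, we set $\Fc(\mu)=\int_0^1\|a_t\|_{\mu_t}^2\dd t$. For all other curves in $\Kc$ we set $\Fc(\mu)=\infty$.
\end{dfntn}

For smooth velocity fields this is the energy of \cite{BGV,CCG,JRE}. Given times $0\le\bar t_1<\dots<\bar t_I\le1$ and key frames $\bar\mu_i\in\Kc$, we call a curve in $\Kc$ \emph{admissible} if $\mu_{\bar t_i}=\bar\mu_i$ for all $i$. For $\delta\ge0$, an \emph{E-spline in $\Kc$} is an admissible curve that minimizes $\Fc+\delta\Ec$. The key frames may be discontinuous, so we first check that the infimum is finite.

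\begin{lmm}\label{lem:feasible}
There is an admissible curve with $\Fc(\mu)<\infty$.
\end{lmm}
\begin{proof}
Let $\mathcal L$ be the generator of the Dirichlet form $\int|\nabla u|^2\dd\gamma$ on $H^1(\gamma)$. For $\rho\gamma\in\Kc$ put $\rho_s=e^{s\mathcal L}\rho$. By the Markov property, $\rho_s\gamma\in\Kc$. The spectral theorem and the Poincar\'e inequality give constants $C,c>0$ with
\[
s^{1/2}\|\nabla\rho_s\|_\gamma+s\|\mathcal L\rho_s\|_\gamma+s^{3/2}\|\nabla\mathcal L\rho_s\|_\gamma\le Ce^{-cs}.
\]
Since $\gamma$ is log-concave, $(\overline\Omega,|\cdot|,\gamma)$ is an $\mathrm{RCD}(0,\infty)$ space. By \cite[Theorem 6.5]{AGS14} and \cite[Lemma 3.2]{Sav}, we have $|\nabla\rho_s|^2\in H^1(\gamma)$ and
\[
\|\nabla\rho_s\|_\infty\le\Lambda/\sqrt{2s},\qquad
\big\|\nabla|\nabla\rho_s|^2\big\|_\gamma^2\le2\|\nabla\rho_s\|_\infty^2\|\nabla\rho_s\|_\gamma\|\nabla\mathcal L\rho_s\|_\gamma .
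\]
The path $s\mapsto\rho_s\gamma$ has the tangent velocity $\tilde v_s=-\nabla\log\rho_s$ and the acceleration
\[
\tilde a_s=\nabla\Big(-\frac{\mathcal L\rho_s}{\rho_s}+\frac{|\nabla\rho_s|^2}{2\rho_s^2}\Big).
\]
As $\rho_s\ge\lambda$, the above bounds give $\|\tilde v_s\|_\gamma\le Cs^{-1/2}e^{-cs}$ and $\|\tilde a_s\|_\gamma\le Cs^{-3/2}e^{-cs}$.

Substitute $s(t)=t^4/(1-t)$. This yields a curve in $\Kc$ from $\rho\gamma$ to $\gamma$, with $v=s'\tilde v$ and $a=s''\tilde v+(s')^2\tilde a$. Thus $\|a_t\|_\gamma$ is bounded, and $\|v_t\|_\gamma\to0$ at both ends. Rescaled and reversed copies of such curves, together with constant pieces, join the key frames through $\gamma$. The velocity vanishes at the junctions, so $\partial_tv$ acquires no singular part there.
\end{proof}

\subsection{The time discrete energies}
Let $h=1/K$, and let $\bm\mu=(\mu_0,\dots,\mu_K)$ be a tuple of absolutely continuous measures. Write
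\[
T_k^\pm=T_{\mu_k}^{\mu_{k\pm1}},\qquad a_k=h^{-2}(T_k^+-2\,\Id+T_k^-).
\]
The generalized barycenter of $\mu_{k-1}$ and $\mu_{k+1}$ with base $\mu_k$ is the image of $\mu_k$ under the optimal map $\frac12(T^+_k+T^-_k)$. Its distance from $\mu_k$ is $\frac12h^2\|a_k\|_{\mu_k}$. The energies of \cite{JRE} are therefore \eqref{eq:FK} and
\[
\Fb^K_G(\bm\mu)=h\sum_{k=1}^{K-1}\|a_k\|^2_{\mu_k},\qquad \Eb^K(\bm\mu)=\frac1h\sum_{k=0}^{K-1}\W^2(\mu_k,\mu_{k+1}).
\]
If all $K\bar t_i$ are integers, we call $\bm\mu\in\Kc^{K+1}$ \emph{admissible} if $\mu_{K\bar t_i}=\bar\mu_i$ for all $i$. A \emph{discrete spline in $\Kc$} is an admissible minimizer of $\Fb^K+\delta\Eb^K$ or of $\Fb^K_G+\delta\Eb^K$. The barycenters are not required to lie in $\Kc$.

\begin{lmm}\label{lem:compare}
For each $k$ we have $\frac12h^2\|a_k\|_{\mu_k}\le\W(\mu_k,\Bary(\mu_{k-1},\mu_{k+1}))$. In particular, $\Fb_G^K\le\Fb^K$.
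\end{lmm}
\begin{proof}
By gluing, choose $Q$ with law $\mu_k$ and $Y_\pm$ with laws $\mu_{k\pm1}$ such that $(Y_-,Y_+)$ and $(Q,\frac12(Y_-+Y_+))$ are optimal couplings. We have
\[
\big\|Q-\tfrac12(Y_-+Y_+)\big\|^2=\tfrac12\|Q-Y_-\|^2+\tfrac12\|Q-Y_+\|^2-\tfrac14\|Y_+-Y_-\|^2 .
\]
The same identity holds with $T_k^\pm(Q)$ in place of $Y_\pm$. This replacement does not increase the first two norms on the right, and does not decrease the third.
\end{proof}

The \emph{extension} of $\bm\mu$ is the piecewise geodesic curve through the points $(kh,\mu_k)$. It has path energy $\Eb^K(\bm\mu)$. It is the curve of laws of the \emph{polygonal process} $X$, which is affine on each $[kh,(k+1)h]$, starts with law $\mu_0$, and satisfies $X_{(k\pm1)h}=T_k^\pm(X_{kh})$. If $\bm\mu\in\Kc^{K+1}$, the extension takes values in $\Kc^+$.

\section{Distance of Spline Paths from Geodesics}\label{sec:est}
\subsection{An estimate across scales}
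Suppose that $Q$ is close to the midpoint of an almost optimal pair $(P,R)$. The following lemma shows that $(P,Q)$ is then close to the optimal coupling, with a linear bound. Moreover, a smooth gradient can be subtracted from the error $P-2Q+R$.

\begin{lmm}\label{lem:three}
Let $P,Q,R\in\LL$, and let $Q$ have an absolutely continuous law. Put $P^*=T(Q)$, where $T$ is the optimal map from the law of $Q$ to the law of $P$. If $\chi\in C_c^\infty(\R^d)$ and $\|\nabla^2\chi\|_\infty\le\frac12$, then
\[
\|P^*-P\|\le4\,\|P-2Q+R-\nabla\chi(P)\|+\sqrt{2\gap(P,R)} .
\]
\end{lmm}
\begin{proof}
Put $U=P^*-P$ and $r=\|P-2Q+R-\nabla\chi(P)\|$. The vectors $P^*$ and $P$ have the same law, and $\langle U,Q\rangle\ge0$ because $(P^*,Q)$ is optimal. Hence, by \eqref{eq:samelaw},
\begin{align*}
\gap(P,R)&\ge\|P-R\|^2-\|P^*-R\|^2=2\langle U,R\rangle\\
&\ge4\langle U,Q\rangle-2\langle U,P\rangle+2\langle U,\nabla\chi(P)\rangle-2r\|U\|\ge\tfrac12\|U\|^2-2r\|U\| .
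\end{align*}
Solving for $\|U\|$ gives the claim.
\end{proof}

Let $X\in H^1(0,1;\LL)$ have laws $\mu_t\in\Kc^+$. For $J=[\alpha,\beta]\subset[0,1]$, let $(\nu^J_s)_{s\in J}$ be the geodesic from $\mu_\alpha$ to $\mu_\beta$. Define the deviation and the excess
\[
M(J)=\max_{s\in J}\W(\mu_s,\nu_s^J),\qquad e(J)=\int_J\|\dot X_s\|^2\dd s-\frac{\W^2(\mu_\alpha,\mu_\beta)}{|J|}.
\]
Let $Z^J$ be the difference between $X$ and its affine interpolant at $\alpha$ and $\beta$. Then
\begin{equation}\label{eq:excess}
e(J)=\int_J\|\dot Z^J_s\|^2\dd s+\frac{\gap(X_\alpha,X_\beta)}{|J|}.
\end{equation}
Since $Z^J$ vanishes at both ends of $J$, it follows that
\begin{equation}\label{eq:excess2}
\|Z^J_s\|^2\le\tfrac14|J|e(J),\qquad \|X_\alpha-2X_{(\alpha+\beta)/2}+X_\beta\|^2\le|J|e(J),\qquad \gap(X_\alpha,X_\beta)\le|J|e(J).
\end{equation}
The excess is non-negative, and it is superadditive by the triangle inequality. It is therefore monotone under inclusion.

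For $f\ge0$, let $f^*(t)=\sup_{J\ni t}|J|^{-1}\int_Jf$ be the maximal function. Recall that $\|f^*\|_{L^2}\le C\|f\|_{L^2}$ with an absolute constant $C$.

\begin{prpstn}[Excess estimate]\label{prop:scales}
Let $\mathcal J$ be the family of all compact intervals of positive length in $[0,1]$, or of those with end points in $\frac1K\mathbb Z$. Suppose that $0\le f\in L^2(0,1)$ and
\begin{equation}\label{eq:hyp}
e(J)\le2M(J)\int_Jf\dd s\qquad\text{for all }J\in\mathcal J .
\end{equation}
Then $G=\max\{1296f^*,9D\}$ belongs to $L^2(0,1)$, and
\begin{equation}\label{eq:scales}
M(J)\le G(t)|J|^2,\qquad e(J)\le G(t)^2|J|^3\qquad\text{whenever }t\in J\in\mathcal J .
\end{equation}
Moreover,
\begin{equation}\label{eq:action}
\int_0^1\|\dot X_s\|^2\dd s\le\W^2(\mu_0,\mu_1)+2D\|f\|_{L^2}.
\end{equation}
\end{prpstn}
\begin{proof}
Fix $t\in J\in\mathcal J$ and put $\tau=|J|$. If $\tau>\frac13$, then $M(J)\le D\le G(t)\tau^2$.

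If $\tau\le\frac13$, then $J$ is one half of an interval $J'\in\mathcal J$. Let $Q$ be the value of $X$ at the midpoint of $J'$, let $P$ be its value at the other end of $J$, and let $R$ be its value at the remaining end of $J'$. Lemma \ref{lem:three} with $\chi=0$ and \eqref{eq:excess2} give
\[
\|P^*-P\|\le(4\sqrt2+2)\sqrt{\tau e(J')}.
\]
The affine interpolation of $P^*$ and $Q$ has the laws $\nu^J_s$. Using $e(J)\le e(J')$, we obtain
\[
M(J)\le\max_s\|Z^J_s\|+\|P^*-P\|\le9\sqrt{\tau e(J')} .
\]
By \eqref{eq:hyp}, $e(J')\le4\tau f^*(t)M(J')$. Consequently,
\[
\Big(\frac{M(J)}{|J|^2}\Big)^2\le1296f^*(t)\,\frac{M(J')}{|J'|^2}\le G(t)\,\frac{M(J')}{|J'|^2}.
\]
Thus the first bound in \eqref{eq:scales} passes from $J'$ to $J$. Finitely many doublings lead to an interval longer than $\frac13$, so this bound holds for every $J$. The second bound now follows from \eqref{eq:hyp}. Finally, \eqref{eq:action} follows from \eqref{eq:hyp} with $J=[0,1]$.
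\end{proof}

\subsection{Bounds on the excess by duality}
We now verify \eqref{eq:hyp}, first in continuous and then in discrete time.

\begin{lmm}\label{lem:dualc}
Let $\mu$ be a curve in $\Kc$ with $\Fc(\mu)<\infty$, and let $X$ be a lift. Then $a=\nabla p$ for some $p\in L^1(0,1;H^1(\gamma))$. Let $J=[\alpha,\beta]$, and let $Y\in H^1(J;\LL)$ have laws $\sigma_s\le L\gamma$ for some $L$, with $\sigma_\alpha=\mu_\alpha$ and $\sigma_\beta=\mu_\beta$. Then
\begin{equation}\label{eq:calib}
\int_J\|\dot X_s\|^2\dd s\le\int_J\|\dot Y_s\|^2\dd s+2\int_J\int p_s\dd(\sigma_s-\mu_s)\dd s .
\end{equation}
In particular, \eqref{eq:hyp} holds on all intervals, with $\|f\|_{L^2}^2\le\kappa^2\Fc(\mu)$.
\end{lmm}
\begin{proof}
Fix $\zeta\in C_c^\infty(\Omega)$ with $\int\zeta\dd x=1$. Write $v_t=\nabla\varphi_t$ with $\int\varphi_t\zeta\dd x=0$, so that $\varphi\in L^2(0,1;H^1(\gamma))$. For almost every $t$, the field $a_t$ is curl free on the convex set $\Omega$. Hence $a_t=\nabla p_t$, and we normalize by $\int p_t\zeta\dd x=\frac12\int|v_t|^2\zeta\dd x$. Then $p\in L^1(0,1;H^1(\gamma))$. The distribution $\partial_t\varphi+\frac12|v|^2-p$ has zero spatial gradient and vanishes on all test functions $\eta(t)\zeta(x)$. Therefore
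\[
\partial_t\varphi+\tfrac12|v|^2=p,\qquad\text{and so}\quad\varphi\in W^{1,1}(0,1;L^1(\gamma)).
\]

Next we claim that
\[
\int\varphi_\beta\dd\mu_\beta-\int\varphi_\alpha\dd\mu_\alpha=\int_J\mathbb E\big[\partial_s\varphi_s(Y_s)+\nabla\varphi_s(Y_s)\cdot\dot Y_s\big]\dd s .
\]
This holds for finite sums $\sum_i\eta_i(s)\chi_i(x)$ with $\eta_i\in C^1$ and $\chi_i\in C_c^\infty(\R^d)$. By mollification in time and Lemma \ref{lem:facts}(1), such sums are dense in $W^{1,1}(0,1;L^1(\gamma))\cap L^2(0,1;H^1(\gamma))$. Both sides are continuous on this space because $\sigma_s\le L\gamma$. This proves the claim.

The integrand equals $p_s(Y_s)+\frac12|\dot Y_s|^2-\frac12|\dot Y_s-v_s(Y_s)|^2$. The last term vanishes for $Y=X$. Comparing the identities for $X$ and $Y$ gives \eqref{eq:calib}.

Finally, let $Y$ interpolate an optimal coupling linearly. Lemma \ref{lem:facts} then gives \eqref{eq:hyp} with $f(s)=\sqrt\Lambda\,\|a_s\|_\gamma\le\kappa\|a_s\|_{\mu_s}$.
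\end{proof}

For $\bm\mu\in\Kc^{K+1}$, write $T_k^+=\nabla u_k$ with $u_k$ convex. Then $T^-_{k+1}$ is the gradient of the Legendre transform $u_k^*$. Put
\[
\varphi_k=\tfrac1h\big(u_k-\tfrac12|\cdot|^2\big),\qquad \psi_{k+1}=\tfrac1h\big(\tfrac12|\cdot|^2-u_k^*\big).
\]
By the lower density bound, these functions are finite and locally Lipschitz on $\Omega$, and belong to $H^1(\gamma)$. Young's inequality reads
\begin{equation}\label{eq:young}
\psi_{k+1}(y)-\varphi_k(x)\le\frac{|x-y|^2}{2h},\qquad\text{with equality if }y=T_k^+(x).
\end{equation}
The function $p_k=(\varphi_k-\psi_k)/h$ satisfies $\nabla p_k=a_k$.

\begin{lmm}\label{lem:duald}
The polygonal process of $\bm\mu\in\Kc^{K+1}$ satisfies \eqref{eq:hyp} on all grid intervals, with $\|f\|^2_{L^2}\le\kappa^2\Fb^K_G(\bm\mu)$.
\end{lmm}
\begin{proof}
Let $J=[ih,jh]$ and $\nu_k=\nu^J_{kh}\in\Kc^+$. Integrating \eqref{eq:young} against optimal couplings and summing gives
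\[
\sum_{k=i}^{j-1}\frac{\W^2(\nu_k,\nu_{k+1})}{2h}\ge\int\psi_j\dd\mu_j-\int\varphi_i\dd\mu_i-h\sum_{i<k<j}\int p_k\dd\nu_k .
\]
Equality holds if every $\nu_k$ is replaced by $\mu_k$. Subtracting and using Lemma \ref{lem:facts}(3), we get
\[
e(J)\le2h\sum_{i<k<j}\int p_k\dd(\nu_k-\mu_k)\le2M(J)\,h\sum_{i<k<j}\kappa\|a_k\|_{\mu_k}.
\]
Take $f(s)=\kappa\|a_k\|_{\mu_k}$ for $|s-kh|<h/2$ and $0<k<K$, and $f=0$ elsewhere.
\end{proof}

\section{Consistency of the Discrete Energies}\label{sec:cons}
The estimates above have the right order, but their constants depend on $\kappa$. To compute the limit of the discrete energies exactly, we show that a lift $X$ has the following properties.
\begin{itemize}
\item[(H1)] $X\in H^2(0,1;\LL)$, and for almost every $t$ we have $\ddot X_t=a_t(X_t)$ with $a_t\in\Tan_{\mu_t}$.
\item[(H2)] There are $G\in L^2(0,1)$ and $\tau_0>0$ such that $\gap(X_\alpha,X_\beta)\le G(t)^2|J|^4$ whenever $t\in J=[\alpha,\beta]$ and $|J|\le\tau_0$. For almost every $t$, $\gap(X_\alpha,X_\beta)=o(|J|^4)$ as $J\ni t$ shrinks to $t$.
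\end{itemize}

\begin{prpstn}\label{prop:lift}
If $\mu$ is a curve in $\Kc$ with $\Fc(\mu)<\infty$, then every lift satisfies \textup{(H1)} and \textup{(H2)}.
\end{prpstn}
\begin{proof}
Lemma \ref{lem:dualc} shows that $a_t\in\Tan$ and that \eqref{eq:scales} holds. By \eqref{eq:excess2}, for $t\in J=[\alpha,\beta]$,
\begin{equation}\label{eq:second}
\|X_\alpha-2X_{(\alpha+\beta)/2}+X_\beta\|\le G(t)|J|^2,\qquad\gap(X_\alpha,X_\beta)\le G(t)^2|J|^4 .
\end{equation}
The second difference quotients of $X$ are thus bounded in $L^2$, so $X\in H^2(0,1;\LL)$. In particular, $X$ is Lipschitz.

Fix $t\in(0,1)$ with $G(t)<\infty$ which is a Lebesgue point of $\ddot X\in L^2(0,1;\LL)$ and of $a\in L^2(0,1;\Tan)$. Put $A=\ddot X_t$ and $B=a_t(X_t)$. Let $J=[\alpha,\beta]\ni t$ have length $\tau\to0$, and set
\[
g(s)=\tfrac12(s-\alpha)(s-\beta),\qquad\text{so that}\quad\int_J\dot g^2\dd s=-\int_Jg\dd s=\frac{\tau^3}{12}.
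\]
Uniformly on $J$ we have $Z^J=gA+o(\tau^2)$ and $\dot Z^J=\dot gA+o(\tau)$ in $\LL$. By \eqref{eq:excess},
\begin{equation}\label{eq:elow}
e(J)=\frac{\tau^3}{12}\|A\|^2+\frac{\gap(X_\alpha,X_\beta)}\tau+o(\tau^3).
\end{equation}

We bound $e(J)$ from above by using a bent geodesic in \eqref{eq:calib}. Let $U=T_{\mu_\alpha}^{\mu_\beta}(X_\alpha)-X_\beta$. Lemma \ref{lem:three}, applied to $(X_\beta,X_\alpha,X_{\alpha-\tau})$ with $\chi=0$, and \eqref{eq:second} give $\|U\|=O(\tau^2)$. Let $S$ be the affine process with $S_\alpha=X_\alpha$ and $S_\beta=X_\beta+U$. Its laws are $\nu_s^J$. For a fixed $b\in C_c^\infty(\Omega;\R^d)$, put
\[
Y_s=S_s+g(s)\,b(S_s).
\]
The maps $\Id+g(s)b$ tend to the identity in $C^1$ and agree with it outside a compact subset of $\Omega$. For small $\tau$, the laws $\sigma_s$ of $Y_s$ therefore satisfy $\sigma_s\le2\Lambda\gamma$. Since $\dot S$ is constant and $g$ vanishes at $\alpha$ and $\beta$,
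\begin{equation}\label{eq:kin}
\int_J\|\dot Y_s\|^2\dd s-\frac{\W^2(\mu_\alpha,\mu_\beta)}\tau=\int_J\Big\|\frac{\mathrm d}{\mathrm ds}\big(g\,b(S)\big)\Big\|^2\dd s=\frac{\tau^3}{12}\|b(X_t)\|^2+o(\tau^3).
\end{equation}
Furthermore,
\[
Y_s-X_s=\frac{s-\alpha}\tau\,U+g(s)\big(b(X_t)-A\big)+o(\tau^2)=O(\tau^2).
\]

Let $\chi\in C_c^\infty(\R^d)$. Since $X_\beta+U$ and $X_\beta$ have the same law, \eqref{eq:samelaw} gives $\langle\nabla\chi(X_\beta),U\rangle=O(\tau^4)$, and hence $\langle\nabla\chi(X_t),U\rangle=O(\tau^3)$. By Taylor's formula,
\[
\int\chi\dd(\sigma_s-\mu_s)=\langle\nabla\chi(X_t),Y_s-X_s\rangle+O(\tau^3)=g(s)\langle\nabla\chi(X_t),b(X_t)-A\rangle+o(\tau^2).
\]
By Lemma \ref{lem:facts}(3), we also have $|\int(p_s-\chi)\dd(\sigma_s-\mu_s)|\le C\tau^2\|a_s-\nabla\chi\|_\gamma$, with $C$ independent of $\chi$. We integrate over $J$, let $\tau\to0$, and then let $\nabla\chi\to a_t$ in $L^2(\gamma)$. This gives
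\begin{equation}\label{eq:pot}
\int_J\int p_s\dd(\sigma_s-\mu_s)\dd s=-\frac{\tau^3}{12}\langle B,b(X_t)-A\rangle+o(\tau^3).
\end{equation}

Insert \eqref{eq:elow}, \eqref{eq:kin} and \eqref{eq:pot} into \eqref{eq:calib}, divide by $\tau^3/12$, and add $\|B\|^2$ to both sides. The result is
\[
\|A-B\|^2+12\limsup_{\tau\to0}\frac{\gap(X_\alpha,X_\beta)}{\tau^4}\le\|b(X_t)-B\|^2=\|b-a_t\|_{\mu_t}^2 .
\]
The right-hand side can be made arbitrarily small, so both terms on the left vanish.
\end{proof}

\begin{thrm}[Consistency]\label{thm:cons}
Let $\mu$ be a curve in $\Kc$ with $\Fc(\mu)<\infty$. More generally, let $\mu$ be any curve of absolutely continuous measures with a lift satisfying \textup{(H1)} and \textup{(H2)}. Then \eqref{eq:taylor} holds for almost every $t$. If $\bm\mu^K$ are tuples of absolutely continuous measures with $\max_k\W(\mu^K_k,\mu_{k/K})=o(K^{-3})$, then
\[
\lim_{K\to\infty}\Fb^K(\bm\mu^K)=\lim_{K\to\infty}\Fb_G^K(\bm\mu^K)=\int_0^1\|a_t\|^2_{\mu_t}\dd t .
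\]
\end{thrm}
\begin{proof}
Fix a Lebesgue point $t\in(0,1)$ of $\ddot X$ at which $\dot X_t=v_t(X_t)$ and the statements in (H1) and (H2) hold. Consider intervals of length $2\tau\to0$ containing $t$. Let $P$ and $R$ be within $o(\tau^3)$ of the values of $X$ at the two end points, in either order. Let $Q$ have an absolutely continuous law and be within $o(\tau^3)$ of the value at the midpoint. Since $X$ is Lipschitz, these perturbations change the gap by $o(\tau^4)$. Hence
\[
P-2Q+R=\tau^2a_t(X_t)+o(\tau^2),\qquad \gap(P,R)=o(\tau^4).
\]
Lemma \ref{lem:three} with $\tau^2\chi$ in place of $\chi$ gives $\limsup\tau^{-2}\|P^*-P\|\le4\|a_t-\nabla\chi\|_{\mu_t}$. Since $a_t\in\Tan_{\mu_t}$, we conclude that
\begin{equation}\label{eq:small}
\|P^*-P\|=o(\tau^2).
\end{equation}
The choice $(P,Q,R)=(X_{t+h},X_t,X_{t-h})$ shows that $T_{\mu_t}^{\mu_{t+h}}(X_t)=X_{t+h}+o(h^2)$. Expanding $X$ at $t$ proves \eqref{eq:taylor}.

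Now let $h=1/K$, and let $Y_k$ be the image of $X_{kh}$ under the optimal map from $\mu_{kh}$ to $\mu^K_k$. Then $\|Y_k-X_{kh}\|=o(h^3)$ uniformly in $k$. Choose $k$ with $|t-kh|\le h/2$. By \eqref{eq:small} for the triples $(Y_{k\pm1},Y_k,Y_{k\mp1})$, we have $T_k^\pm(Y_k)=Y_{k\pm1}+o(h^2)$. Therefore $\|a_k\|_{\mu_k^K}\to\|a_t\|_{\mu_t}$.

Next take $(P,Q,R)=(Y_{k-1},Y_{k+1},Y_{k+3})$, or $(Y_{k+1},Y_{k-1},Y_{k-3})$ if $k+3>K$. The barycenter of $\mu^K_{k-1}$ and $\mu^K_{k+1}$ is the law of $\frac12(P^*+Q)$. With Lemma \ref{lem:compare} we obtain
\begin{equation}\label{eq:sandwich}
\|a_k\|_{\mu_k^K}\le\frac2{h^2}\W\big(\mu^K_k,\Bary(\mu^K_{k-1},\mu^K_{k+1})\big)\le\frac{\|Y_{k-1}-2Y_k+Y_{k+1}\|+\|P^*-P\|}{h^2}.
\end{equation}
By \eqref{eq:small}, the right-hand side also tends to $\|a_t\|_{\mu_t}$.

Put $f(s)=\|\ddot X_s\|$. By (H2) and Lemma \ref{lem:three} with $\chi=0$, the right-hand side of \eqref{eq:sandwich} is at most $C(1+f^*(t)+G(t))$ for $K\ge K_0$, where $C$ and $K_0$ do not depend on $t$. This majorant is square integrable. Regard the first two expressions in \eqref{eq:sandwich} as step functions of $t$, equal to zero where $k\in\{0,K\}$. The integrals of their squares are $\Fb_G^K(\bm\mu^K)$ and $\Fb^K(\bm\mu^K)$. Dominated convergence completes the proof.
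\end{proof}

For curves with Lipschitz velocity, no density bounds are needed.

\begin{crllr}[Regular curves]\label{cor:regular}
Let $\mu$ be a curve of absolutely continuous measures whose velocities $v_t$ are gradients on $\R^d$ with $\sup_t\operatorname{Lip}(v_t)<\infty$. Suppose that its lift satisfies \textup{(H1)}, and that $\dot X_t=v_t(X_t)$ for all $t$. Then the conclusions of Theorem \ref{thm:cons} hold.
\end{crllr}
\begin{proof}
Let $\tau=\beta-\alpha$ and $\chi\in C_c^\infty(\R^d)$. For small $\tau$, the field $\Id+\tau v_\alpha+\frac12\tau^2\nabla\chi$ is the gradient of a function $u$ of quadratic growth with $\nabla^2u\ge\frac12$. Put $U=T_{\mu_\beta}^{\mu_\alpha}(X_\beta)-X_\alpha$ and $r=\|X_\beta-\nabla u(X_\alpha)\|$. From $\mathbb E\,u(X_\alpha+U)=\mathbb E\,u(X_\alpha)$ we get $\langle\nabla u(X_\alpha),U\rangle\le-\frac14\|U\|^2$. Hence
\[
\gap(X_\alpha,X_\beta)=2\langle U,X_\beta\rangle\le-\tfrac12\|U\|^2+2r\|U\|\le2r^2,\qquad r\le\tau\int_\alpha^\beta\|\ddot X_s-\nabla\chi(X_\alpha)\|\dd s .
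\]
The choice $\chi=0$ gives the first part of (H2), with $G$ a multiple of the maximal function of $\|\ddot X\|$. At a Lebesgue point $t$ of $\ddot X$, letting $\nabla\chi$ approximate $a_t$ gives the second part.
\end{proof}

In particular, $\Fb^K$ is consistent on all $C^2$ curves of non-degenerate Gaussians in every dimension, since $v_t$ and $a_t$ are then affine gradient fields.

\section{Convergence of Discrete Splines and Existence of E-splines}\label{sec:conv}
\subsection{The time discrete problem}
For $\bm\mu^K\in\Kc^{K+1}$ and $s\in[kh,(k+1)h)$, define the discrete velocity and acceleration by $v^K_s=(T_k^+-\Id)/h$ and $a^K_s=a_k$, where $a_0=0$.

\begin{prpstn}[Compactness and lower bound]\label{prop:liminf}
Let $\bm\mu^K\in\Kc^{K+1}$, and let $\Fb_G^K(\bm\mu^K)$ be bounded along a sequence $K\to\infty$. Then a subsequence of the extensions converges uniformly to a curve $\mu$ in $\Kc$. Along every such subsequence,
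\[
\Eb^K(\bm\mu^K)\to\Ec(\mu),\qquad v^K\to v\ \text{ in }L^2(\mathrm dt\otimes\gamma),\qquad \Fc(\mu)\le\liminf_{K\to\infty}\Fb^K_G(\bm\mu^K).
\]
If $\Fb_G^K(\bm\mu^K)\to\Fc(\mu)$, then also $a^K\to a$ in $L^2(\mathrm dt\otimes\gamma)$.
\end{prpstn}
\begin{proof}
Let $\hat\mu^K$ be the extension and $X$ the polygonal process of $\bm\mu^K$. We suppress the dependence of $X$ on $K$. By Lemma \ref{lem:duald}, Proposition \ref{prop:scales} applies, with functions $G_K$ that are bounded in $L^2(0,1)$. By \eqref{eq:action}, the path energies are bounded. The curves $\hat\mu^K$ are thus equicontinuous with values in the compact set $\Kc^+$, and a subsequence converges uniformly. The limit $\mu$ takes values in $\Kc$, because $\Kc$ is closed and contains the nodes.

\emph{Step 1: convergence of the path energies.} For $K\ge n$, divide $[0,1]$ at the points $\lfloor iK/n\rfloor/K$ into intervals $J_1,\dots,J_n$. Their lengths are at most $2/n$. By \eqref{eq:scales},
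\[
\sum_ie(J_i)\le\sum_i|J_i|^2\int_{J_i}G_K^2\dd s\le Cn^{-2}.
\]
It follows that
\[
\limsup_{K\to\infty}\Eb^K(\bm\mu^K)\le n\sum_{i=1}^n\W^2(\mu_{(i-1)/n},\mu_{i/n})+Cn^{-2}\le\Ec(\mu)+Cn^{-2}.
\]
Let $n\to\infty$. Since $\Ec$ is lower semi-continuous, $\Eb^K(\bm\mu^K)\to\Ec(\mu)$.

\emph{Step 2: convergence of the velocities.} Write $\|\cdot\|_2$ for the norm of $L^2(0,1;\LL)$, and let $\chi\in C_c^\infty((0,1)\times\R^d)$. Then
\[
\int_0^1\langle\dot X_s,\nabla\chi_s(X_s)\rangle\dd s=-\int_0^1\!\!\int\partial_s\chi_s\dd\hat\mu^K_s\dd s\ \longrightarrow\ -\int_0^1\!\!\int\partial_s\chi_s\dd\mu_s\dd s=\int_0^1\langle v_s,\nabla\chi_s\rangle_{\mu_s}\dd s .
\]
Together with Step 1, this gives $\|\dot X-\nabla\chi(X)\|_2^2\to\int_0^1\|v_s-\nabla\chi_s\|_{\mu_s}^2\dd s$.

For $\theta\in[0,1]$ and $s\in[kh,(k+1)h)$, put $X^\theta_s=X_{(k+\theta)h}$. Then $\|X^\theta-X\|_2\le h\|\dot X\|_2$, and the laws of $X_s$ and $X_s^\theta$ are at most $\Lambda\gamma$. The fields $\nabla\chi$ are Lipschitz and dense in $L^2(0,1;\Tan)$, which contains $v$. Letting $\nabla\chi\to v$, we obtain
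\begin{equation}\label{eq:strong}
\|\dot X-v(X)\|_2\to0,\qquad\sup_{\theta\in[0,1]}\|\dot X-v(X^\theta)\|_2\to0 .
\end{equation}
On $[kh,(k+1)h)$ we have $v_s^K=\nabla\varphi_k$, and we set $w^K_s=\nabla\psi_{k+1}$. Then $\dot X=v^K(X^0)=w^K(X^1)$. The laws of $X_s^0$ and $X_s^1$ are at least $\lambda\gamma$. Hence \eqref{eq:strong} shows that $v^K\to v$ and $w^K\to v$ in $L^2(\mathrm dt\otimes\gamma)$.

\emph{Step 3: the limit has finite spline energy.} On $[kh,(k+1)h)$ put $q^K_s=(\varphi_k-\psi_{k+1})/h$. We use the case of equality in \eqref{eq:young} and integrate $\nabla\psi_{k+1}$ along the segment from $X^0$ to $X^1$. This is legitimate because the laws of $X_s^\theta$ are absolutely continuous. Almost surely,
\[
q^K(X^0)=\int_0^1w^K(X^\theta)\cdot\dot X\dd\theta-\tfrac12|\dot X|^2 .
\]
By Step 2 and the upper density bound, $\sup_\theta\|w^K(X^\theta)-\dot X\|_2\to0$. Hence $q^K(X^0)-\frac12|v(X^0)|^2\to0$ in $L^1(\mathrm dt\otimes\mathbb P)$. By the lower density bound, $q^K\to\frac12|v|^2$ in $L^1(\mathrm dt\otimes\gamma)$. For $s<1-h$, the definitions give
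\[
\frac{v^K_{s+h}-v^K_s}h+\nabla q^K_s=a^K_{s+h}.
\]
The left-hand side converges to $\partial_tv+\frac12\nabla|v|^2$ in the sense of distributions. The right-hand side is bounded in $L^2(\mathrm dt\otimes\gamma)$. Thus $\Fc(\mu)<\infty$.

\emph{Step 4: the sharp lower bound.} The densities converge only weakly, so weak convergence of $a^K$ does not suffice. We use the balance of momentum instead. Let $\xi\in C_c^\infty((0,1)\times\R^d;\R^d)$. At time $kh$, the velocity $\dot X$ jumps by $ha_k(X_{kh})$. Integration by parts therefore gives
\[
h\sum_k\langle a_k,\xi_{kh}\rangle_{\mu_k^K}=-\int_0^1\mathbb E\big[\dot X_s\cdot\big(\partial_s\xi_s(X_s)+\nabla\xi_s(X_s)\dot X_s\big)\big]\dd s .
\]
By \eqref{eq:strong}, we may replace $\dot X$ by $v(X)$ on the right, up to an error $o(1)$. The densities of $\hat\mu^K$ converge weakly-$*$ in $L^\infty(\mathrm dt\otimes\gamma)$, so the right-hand side tends to
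\[
-\int_0^1\int v_s\cdot(\partial_s\xi_s+\nabla\xi_s\,v_s)\dd\mu_s\dd s=\int_0^1\langle a_s,\xi_s\rangle_{\mu_s}\dd s .
\]
The last equality is the same integration by parts for a lift of $\mu$, which satisfies (H1) by Step 3 and Proposition \ref{prop:lift}. Expanding the squares, we find
\[
\Fb^K_G(\bm\mu^K)-\Fc(\mu)=h\sum_k\|a_k-\xi_{kh}\|^2_{\mu^K_k}-\int_0^1\|a_s-\xi_s\|_{\mu_s}^2\dd s+o(1).
\]
Letting $\xi\to a$ in $L^2(\mathrm dt\otimes\gamma)$ proves the lower bound. Since $\mu^K_k\ge\lambda\gamma$, it also proves the last assertion.
\end{proof}

\begin{crllr}[Metric characterization]\label{cor:metric}
Let $\mu$ be any curve in $\Kc$, and let $\bm\mu^K=(\mu_{k/K})_k$. Then
\[
\lim_{K\to\infty}\Fb^K(\bm\mu^K)=\lim_{K\to\infty}\Fb_G^K(\bm\mu^K)=\Fc(\mu)\quad\text{in }[0,\infty].
\]
Moreover, $\Fc(\mu)<\infty$ if and only if there is $G\in L^2(0,1)$ such that $M(J)\le G(t)|J|^2$ whenever $t\in J$.
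\end{crllr}
\begin{proof}
If $\Fc(\mu)<\infty$, apply Theorem \ref{thm:cons}. The extensions of $\bm\mu^K$ converge uniformly to $\mu$. So if $\Fc(\mu)=\infty$, Proposition \ref{prop:liminf} and Lemma \ref{lem:compare} show that both energies tend to infinity. Finite energy gives $G$ by Lemma \ref{lem:dualc} and Proposition \ref{prop:scales}. Conversely, such a $G$ gives $\Fb^K(\bm\mu^K)\le64\|G\|_{L^2}^2$ for all $K$.
\end{proof}

We can now prove the main result. We identify tuples with their extensions and regard all energies as functionals on $C([0,1];\Kc^+)$ with the uniform distance. They are set to $\infty$ outside the admissible tuples and the admissible curves, respectively.

\begin{thrm}[Existence of E-splines and convergence of discrete splines]\label{thm:main}
Let $d\ge1$ and $\delta\ge0$. Let arbitrary key frames $\bar\mu_i\in\Kc$ be given at times $0\le\bar t_1<\dots<\bar t_I\le1$.
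\begin{enumerate}
\item[(1)] There is an E-spline in $\Kc$, and its energy is finite.
\item[(2)] Let $K\to\infty$ through integers for which all $K\bar t_i$ are integers. Then $\Fb^K+\delta\Eb^K$ and $\Fb_G^K+\delta\Eb^K$ both $\Gamma$-converge to $\Fc+\delta\Ec$.
\item[(3)] For either energy, discrete splines in $\Kc$ exist, and the minimal values converge to the minimum of $\Fc+\delta\Ec$. Every sequence of discrete splines has a subsequence that converges uniformly to an E-spline in $\Kc$, with $v^K\to v$ and $a^K\to a$ strongly in $L^2(\mathrm dt\otimes\gamma)$.
\end{enumerate}
\end{thrm}
\begin{proof}
(1) By Lemma \ref{lem:feasible}, there is a minimizing sequence $\mu^n$ with bounded energies. By Theorem \ref{thm:cons}, we can choose $K_n\uparrow\infty$ such that the samples of $\mu^n$ satisfy $\Fb_G^{K_n}\le\Fc(\mu^n)+\frac1n$, and such that their extension is within $\frac1n$ of $\mu^n$. The samples also satisfy $\Eb^{K_n}\le\Ec(\mu^n)$. By Proposition \ref{prop:liminf}, a subsequence of $\mu^n$ converges uniformly to a curve $\mu$ in $\Kc$ with
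\[
(\Fc+\delta\Ec)(\mu)\le\liminf_{n\to\infty}(\Fc+\delta\Ec)(\mu^n).
\]
The curve $\mu$ is admissible, so it is a minimizer.

(2) The interpolation conditions pass to uniform limits. The liminf inequality thus follows from Proposition \ref{prop:liminf} and Lemma \ref{lem:compare}. The samples of an admissible curve of finite energy are admissible. They form a recovery sequence, by Theorem \ref{thm:cons} and because $\Eb^K\le\Ec(\mu)$.

(3) Optimal plans are stable under $\W$-convergence, and between measures in $\Kc$ they are unique and induced by maps. Hence both kinds of barycenter, and so the discrete energies, depend continuously on $\bm\mu$ in the compact set $\Kc^{K+1}$. Discrete splines therefore exist. Their energies are bounded, by (1) and (2). Proposition \ref{prop:liminf} provides convergent subsequences, and by (2) the limits are minimizers and the minimal values converge.

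Along such a subsequence $\Eb^K\to\Ec(\mu)$, so the spline energies converge to $\Fc(\mu)$ as well. By Lemma \ref{lem:compare} and the lower bound, $\Fb_G^K\to\Fc(\mu)$ for either scheme. The convergence of $v^K$ and $a^K$ now follows from Proposition \ref{prop:liminf}.
\end{proof}

The argument for (1) also shows that $\Fc$ is lower semi-continuous on curves in $\Kc$ and has compact sublevel sets.

\subsection{Discretization in space}
Let $\gamma$ be the Lebesgue measure on $\Omega=(0,1)^d$, and divide $\Omega$ into $N^d$ equal cubes. Let $\Kc_N\subset\Kc$ consist of the measures whose density is constant on each cube. Replace the key frames by their cell averages, and minimize over $\Kc_N^{K+1}$. This is a finite dimensional problem for pixel values in $[\lambda,\Lambda]$. Distances and barycenters are the exact ones; we do not analyze the entropic approximation used in the computations of \cite{JRE}.

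\begin{crllr}
If $K\to\infty$ as in Theorem \ref{thm:main} and $K^3/N\to0$, then Theorem \ref{thm:main}\textup{(3)} holds for the minimizers over $\Kc_N^{K+1}$.
\end{crllr}
\begin{proof}
Averaging over cells maps $\Kc$ into $\Kc_N$ and moves each measure by at most $\sqrt d/N=o(K^{-3})$. By Theorem \ref{thm:cons}, the spline energies of the averaged samples of an E-spline $\mu$ converge to $\Fc(\mu)$. By Proposition \ref{prop:liminf}, their path energies converge to $\Ec(\mu)$. The same proposition gives compactness and the lower bound, since $\Kc_N\subset\Kc$. We conclude as before.
\end{proof}

\section{The Role of the Density Bounds}\label{sec:ex}
We finally show that the lower bound in Proposition \ref{prop:liminf} can fail if only one of the two density bounds is kept. We use a superposition of streams moving in opposite directions, a device that appears for P-splines in \cite{BGV,Ch}.

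Let $d\ge2$, let $\gamma$ be the Lebesgue measure on $(0,1)^d$, and let $\lambda=\frac12$ and $\Lambda=4$. Put
\[
\Phi_t^\pm(x)=x\pm(t-\tfrac12)\,x_1(1-x_1)\,e_1,\qquad \mu_t=\tfrac12\gamma+\tfrac14(\Phi^+_t)_\#\gamma+\tfrac14(\Phi^-_t)_\#\gamma .
\]
The maps $\Phi_t^\pm$ are diffeomorphisms of the cube with Jacobians in $[\frac12,\frac32]$, so $\mu$ is a curve in $\Kc$. We have $\mu_0=\mu_1$, but the second moment of $\mu_t$ is not constant. By \eqref{eq:action} and Lemma \ref{lem:dualc}, $0<\Ec(\mu)\le2\kappa D\sqrt{\Fc(\mu)}$. Hence $\Fc(\mu)>0$.

In each example we construct curves $\mu^n\to\mu$ such that, for fixed $n$, the energy $\Fb^K$ of the samples tends to zero as $K\to\infty$. A diagonal sequence then violates the liminf inequality at $\mu$.

\begin{xmpl}[No lower bound, $d\ge2$]
Cut the cube into $4n$ equal slabs along the $x_2$-axis, and concentrate the mass of each slab uniformly on its middle half. Move the slabs by $\Phi^+_t,\Phi^-_t,\Id,\Id$, in periodic order. The resulting curve satisfies $\mu^n_t\le4\gamma$ and $\W(\mu^n_t,\mu_t)\le1/n$.

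On each slab the velocity is the gradient of a smooth function of $x_1$. The slabs are separated, so cut-offs in $x_2$ combine these into one smooth potential $\varphi_t$ on the cube, with $\|\nabla^2\varphi_t\|_\infty\le C_n$. The particles move with constant velocity. Hence $\mu^n_{t+s}=(\Id+s\nabla\varphi_t)_\#\mu^n_t$, and this is a geodesic for $0\le s\le1/C_n$. Thus $\Fb^K=0$ on the samples for all large $K$. The energy \eqref{eq:F} of $\mu^n$ also vanishes, so it is not lower semi-continuous on curves in $\Kc^+$.
\end{xmpl}

\begin{xmpl}[No upper bound, $d\ge3$]
Approximate the two moving parts of $\mu$ by finitely many atoms:
\[
\mu_t^n=\tfrac12\gamma+\sum_jw_j\delta_{y_j(t)}\ge\lambda\gamma,\qquad y_j(t)=\Phi_t^{+}(z_j)\ \text{ or }\ y_j(t)=\Phi_t^{-}(z_j).
\]
Choose the points $z_j$ with distinct second coordinates. For singular measures, $\Fb^K$ includes an infimum over all barycenters, as in \cite{JRE}. The constants below depend on $n$ and $d$ only.

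Write an optimal plan between $\mu^n_{t-h}$ and $\mu^n_{t+h}$ as
\[
\pi=\sum_j(w_j-\varepsilon_j)\,\delta_{(y_j(t-h),\,y_j(t+h))}+\pi',
\]
where $\pi'$ gives no mass to the listed pairs. Let $\varepsilon=\sum_j\varepsilon_j$, and let $c(\pi')$ be the cost of $\pi'$. Comparison with the plan that leaves $\frac12\gamma$ at rest gives $c(\pi')\le Ch^2\varepsilon$.

Under $\pi'$, the mass $\varepsilon_j$ at $y_j(t-h)$ is sent either to other atoms, whose distance is bounded below, or into a measure of bounded density. At least half of it therefore travels a distance $C^{-1}\varepsilon_j^{1/d}$ or more. Hence $c(\pi')\ge C^{-1}\varepsilon^{1+2/d}$. It follows that $\varepsilon\le Ch^d$ and $c(\pi')\le Ch^{d+2}$.

The midpoint measure of $\pi$ is a barycenter. Its squared distance from $\mu^n_t$ is at most $C(c(\pi')+h^2\varepsilon)\le Ch^{d+2}$. The samples of $\mu^n$ thus satisfy $\Fb^K\le CK^{2-d}\to0$.
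\end{xmpl}

We do not know whether the lower density bound alone suffices when $d=2$.

\end{document}
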